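\documentclass[letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{model}{Model}
\newtheorem{algo}{Algorithm}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\Lc}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ball}{\mathbb B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\ed}{ed}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator*{\argmin}{argmin}

\title{Robust Conditional Gradient Estimation over Arbitrary Atom Sets\\
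with Locally Near-Optimal Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhuo, Liu and Caramanis made Conditional Gradient (CG) methods robust by scoring each atom with a one-dimensional robust mean estimator. Their main stability theorem covers $0/1$ polytopes in standard form, and the estimation error it tolerates shrinks with the diameter. We prove a stability theorem for the convex hull of any finite atom set. Our method scores the atoms relative to a small subspace, which it finds without data, and it never projects onto the feasible set. It converges linearly, at a rate per gradient round that depends only on the condition number of the loss. Its noise tolerance and final error are governed by one quantity, the local atomic dimension, which is at most a constant times the statistical dimension of the tangent cone. No diameter, pyramidal width or incoherence parameter enters either of them. Near every point of every polytope, no method using $Q$ directional estimates can tolerate more noise, up to a factor $O(\sqrt{\log Q})$. For heavy-tailed linear regression over polynomially many atoms, this gives the local Gaussian minimax sample size up to logarithmic factors.
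\end{abstract}

\section{Introduction}

We study the estimation, from heavy-tailed and corrupted samples, of
\begin{equation}\label{eq:problem}
\beta^*=\argmin_{\beta\in\M}F(\beta),\qquad F(\beta)=\E f_\beta(X,Y),\qquad \M=\conv(\A),
\end{equation}
where $\A\subset\R^d$ is a set of $M\ge2$ atoms with diameter $D$. With clean Gaussian data, the difficulty of such problems is controlled by the statistical dimension of the tangent cone of $\M$ at $\beta^*$ \cite{CRPW,ALMT}. This can be far smaller than $d$. We ask whether an efficient robust method can have the same guarantee for every atom set.

The available tool is one-dimensional robust mean estimation. For a chosen direction $u$, it estimates $\ip{\nabla F(\beta)}{u}$ within $(\theta\|\beta-\beta^*\|+\psi)\|u\|$. Zhuo, Liu and Caramanis \cite{ZLC} apply it to each atom. The selected atoms then obey their Robust Atom Selection Condition (RASC) with parameters $(D\theta,D\psi)$. Their main theorem concerns an $\alpha_l$-strongly convex smooth loss on a $0/1$ polytope in standard form. It asserts linear convergence to an error floor when
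\begin{equation}\label{eq:old}
D\theta\le \frac{\alpha_l}{16\sqrt{\card(\beta^*)}},
\end{equation}
where $\card(\beta^*)$ is the number of atoms needed to represent $\beta^*$. For other polytopes, their bound involves the pyramidal width \cite{LJ}.

These conditions can hide the ambient dimension. If the atoms are step functions, as in change point estimation, then $D=\sqrt d$ and \eqref{eq:old} needs more than $d$ samples, even for a single jump. We show that no method relying only on RASC avoids a loss of $\sqrt d$ here. We therefore apply the same one-dimensional estimators along better directions.

\paragraph{Contributions}
\begin{itemize}[leftmargin=*]
\item We define the local atomic dimension $k(\beta^*)$. For every atom set we prove that it is at most an absolute constant times the statistical dimension of the tangent cone (Proposition~\ref{prop:dim}).
\item We give a CG type method, Robust-LCG, that is stable on every polytope. If $\theta\le c\alpha_l/\sqrt{k(\beta^*)}$, its error bound halves every $O(\kappa)$ gradient rounds until it reaches $O(\psi\sqrt{k(\beta^*)}/\alpha_l)$, where $\kappa$ is the condition number (Theorem~\ref{thm:main}). The method does not need to know $\theta$, $\psi$ or $k(\beta^*)$.
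\item The scale-dependent form of this guarantee is optimal near every point of every polytope, up to a factor $O(\sqrt{\log Q})$ in the noise level, among methods using $Q$ directional estimates (Theorem~\ref{thm:lower}). We also show that the error floor stated in \cite{ZLC} is too small to hold (Proposition~\ref{prop:rasc}).
\item For linear regression we allow heavy tails and corruption together (Corollary~\ref{cor:reg}). For monotone signals with $s$ pieces, the samples needed per round drop from order $sd\log d$ to order $s\log^2d$ (Section~\ref{sec:examples}).
\end{itemize}
The method has an extra computational cost. Each of its linear minimizations is a linear program over the atom weights with $O(k(\beta^*))$ side constraints, and it also computes eigendecompositions. Like the robust oracle of \cite{ZLC}, it enumerates the atoms.

\paragraph{Related work}
With exact gradients, the linear rates of CG methods on polytopes are by now well developed \cite{GH,LJ,GM,WPP}. Garber \cite{Garber} recently obtained, for general polytopes, a rate governed by the dimension of the optimal face and a normalized diameter. All these rates contain a geometric condition number. With an additive oracle error, the plain CG method converges sublinearly to a proportional error in function value \cite{FG,Hu}. Other robust first-order methods estimate the whole gradient in Euclidean norm \cite{PSBR,ML}, which costs a factor depending on $d$.

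Dimension-free robust guarantees are known for particular structures. They cover sparse vectors \cite{LLC}, and also group sparse vectors and low rank matrices \cite{MG}. For sparse vectors, filtering gives a better dependence on the corruption level than one-dimensional estimates do, but uses more samples \cite{LN}. We do not improve on that dependence. For general constraints, local entropy determines the robust minimax rate of mean estimation, through estimators that are not efficient \cite{PPN}. Neykov \cite{Neykov} gives efficient estimators for certain symmetric type-2 bodies, a class that excludes the $\ell_1$ ball.

The closest idea to ours is Zhang's projected nearest neighbor estimator \cite{Zhang}. It treats a low-dimensional subspace separately from the residuals of the atoms. It is nearly minimax for Gaussian noise, in the worst case over a symmetric polytope. We use the same splitting, but at a boundary point of an arbitrary polytope and against adversarial errors. Localized Kolmogorov widths were studied for ellipses in \cite{WFW}. Our oracle model is a form of the statistical query model \cite{FGV}, and our lower bound uses the usual adversary for that model.

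Several algorithmic components are borrowed. Local linear oracles with shrinking radii come from \cite{GH,Lan}, and the reuse of a gradient over many CG steps comes from \cite{LZ}. Our subspace search combines Khachiyan's determinant argument \cite{Kha}, the normalization of $\ell_1$ Lewis weights \cite{CP}, and Blackwell's halfspace condition \cite{Bla}.

\section{Preliminary}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\Ball(x,r)$ for a closed ball, and $P_E$ for the orthogonal projector onto a linear subspace $E$. The letters $c,C$ denote positive absolute constants that may change between occurrences. No constant has been optimized. Given a center $x\in\M$, put
\[
v_a=a-x,\qquad \Delta=\Big\{\lambda\in\R_+^{\A}:\sum_a\lambda_a\le1\Big\},\qquad z(\lambda)=\sum_a\lambda_av_a .
\]
Then $\M=x+z(\Delta)$. An atom equal to $x$ is left out of all sums. The tangent cone $T_x$ is the cone generated by $\M-x$. Its statistical dimension is
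\[
\sd(x)=\E\Big(\sup_{u\in T_x,\ \|u\|\le1}\ip gu\Big)^2,\qquad g\sim N(0,I_d).
\]

\begin{assumption}\label{ass}
$F$ is convex, differentiable and $\alpha_u$-smooth on $\M$. For some $0<\alpha_l\le\alpha_u$, we have $F(\beta)-F(\beta^*)\ge\frac{\alpha_l}2\|\beta-\beta^*\|^2$ on $\M$. We set $\kappa=\alpha_u/\alpha_l$.
\end{assumption}
The growth condition is weaker than strong convexity.

\subsection{Conditional Gradient Steps and Atom Selection}
The CG method minimizes a convex function $q$ over a compact convex set $\Lc$. At step $i=0,1,\dots$ it moves a fraction $2/(i+2)$ of the way to a minimizer of the linearization of $q$. We use the following case of \cite[Theorem~1]{Jaggi}. If $q(\lambda)=\ip s\lambda+\frac\rho2\|z(\lambda)\|^2$, then after $m\ge1$ steps
\begin{equation}\label{eq:fw}
q(\lambda)-\min_{\Lc}q\le\frac{2\rho}{m+2}\max_{\lambda',\lambda''\in\Lc}\|z(\lambda')-z(\lambda'')\|^2 .
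\end{equation}

Pairwise CG methods move along the difference $w$ of the best atom and the worst active atom for $\nabla F(\beta)$. An estimated difference $\tilde w$ satisfies $(\theta',\psi')$-RASC \cite{ZLC} if
\[
|\ip{\nabla F(\beta)}{w-\tilde w}|\le4\theta'\|\beta-\beta^*\|+4\psi'.
\]
A \emph{$0/1$ polytope in standard form} is a polytope $\{\beta\ge0:A\beta=b\}$ whose vertex set $\A$ lies in $\{0,1\}^d$.

\subsection{Corruption Model and Robust Mean Estimation}
A \emph{round} is a set of directional estimates taken at one point $\beta$. In the statistical results, each round uses a fresh batch of $n$ i.i.d.\ samples. An adversary who sees this batch and the whole past may replace up to $\epsilon n$ of them. The following bounds are standard; Appendix~\ref{app:reg} includes proofs.

\begin{lemma}\label{lem:1d}
Consider $n$ such corrupted samples of a real random variable. Let $\delta\le1/2$ and $\epsilon+\log(1/\delta)/n\le c$. Each of the following holds with probability at least $1-\delta$.
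\begin{enumerate}[label=\textbf{\Alph*.},leftmargin=*]
\item If the variance is at most $\nu^2$, the median of means with $\lceil32(\epsilon n+\log(1/\delta))\rceil$ blocks has error at most $C\nu\sqrt{\epsilon+\log(1/\delta)/n}$.
\item If the sub-exponential norm is at most $\nu$, the mean after trimming $\lfloor\epsilon n\rfloor$ values from each end has error at most $C\nu\big(\epsilon\log(n/\delta)+\sqrt{\log(1/\delta)/n}\big)$.
\end{enumerate}
\end{lemma}

\section{Algorithm Design}

Let $\hat g(\beta,u)$ denote a robust estimate of $\ip{\nabla F(\beta)}u$. The method runs in epochs. Each epoch has a center $x$ and a radius $r$, intended to bound $\|x-\beta^*\|$.

\subsection{Scoring Atoms Relative to a Subspace}
A short displacement $z(\lambda)$ can be a combination of long vectors $v_a$ that nearly cancel. Errors in separate estimates of their scores need not cancel. We restore the cancellation inside a subspace $E$ with orthonormal basis $U=(u_i)$, by setting
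\begin{equation}\label{eq:score}
s_a(\beta)=\sum_i\ip{u_i}{v_a}\,\hat g(\beta,u_i)+\hat g(\beta,v_a-P_Ev_a).
\end{equation}
The error of $\sum_a\lambda_as_a(\beta)$ is then proportional to
\[
\cost(\lambda)=\|U^\top z(\lambda)\|_1+\sum_a\lambda_a\dist(v_a,E).
\]

\subsection{Finding the Subspace}
We need a subspace for which every $\lambda$ with $\|z(\lambda)\|\le r$ has small cost. The search below collects expensive combinations in a matrix $W\succeq0$, while keeping their average displacement $\bar z$ short. Let $\ed(W)=\tr\big(W(I+W)^{-1}\big)$ be the effective dimension of $W$.

\begin{algo}[Subspace search at $(x,r)$]\label{alg:sub}
For $K=2,4,8,\dots$ run the following \emph{trial}, until one succeeds. Set $R=r\sqrt K$, $\gamma=1/K$, $W=0$, $\bar z=0$, and repeat:
\begin{enumerate}[nosep]
\item If $\ed(W)>K/8$, the trial fails.
\item Let $B=(I+W)^{-1/2}$. Let $E$ be spanned by the eigenvectors of $W$ with eigenvalue at least $1$, and let $U$ be an orthonormal basis of $E$.
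\item Maximize $\sum_a\lambda_a\|Bv_a\|$ over $\lambda\in\Delta$ with $\|U^\top z(\lambda)\|_1\le R$ and $\ip{\bar z}{z(\lambda)}\le r\|\bar z\|$.
\item If the maximum is at most $R$, succeed and return $(U,K)$. Otherwise scale the maximizer $\lambda$ down until its value equals $R$.
\item Update $\bar z\leftarrow(1-\gamma)\bar z+\gamma z(\lambda)$ and
$W\leftarrow(1-\gamma)^2W+\frac1R\sum_a\lambda_a v_av_a^\top/\|Bv_a\|$.
\end{enumerate}
\end{algo}

\subsection{Robust Local Conditional Gradient}

\begin{algo}[Robust-LCG]\label{alg:main}
The input is $\alpha_l$, $\alpha_u$, a point $x_0\in\M$, and $r_0>0$ with $F(x_0)-F(\beta^*)\le\alpha_lr_0^2/2$. Put $\rho=\alpha_l/32$, $\eta=\rho/(\rho+\alpha_u)$ and $T=\lceil6/\eta\rceil\le200\kappa$. Epoch $j=0,1,\dots$ has center $x=x_j$ and radius $r=r_j=2^{-j}r_0$.
\begin{enumerate}[nosep]
\item Obtain $(U,K)$ from Algorithm~\ref{alg:sub}. Let $\Lc=\{\lambda\in\Delta:\cost(\lambda)\le2r\sqrt K\}$ and $\beta_0=x$.
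\item For $t=0,\dots,T-1$:
\begin{enumerate}[nosep]
\item compute the scores $s_a(\beta_t)$ by \eqref{eq:score};
\item obtain $\lambda^t$ by $64K$ CG steps on $\sum_a\lambda_as_a(\beta_t)+\frac\rho2\|z(\lambda)\|^2$ over $\Lc$, starting at $0$;
\item set $\beta_{t+1}=(1-\eta)\beta_t+\eta(x+z(\lambda^t))$.
\end{enumerate}
\item Set $x_{j+1}=\beta_T$ if $\|\beta_T-x\|\le2r$, and $x_{j+1}=x$ otherwise.
\end{enumerate}
\end{algo}

\paragraph{Parameters and cost.}
All iterates lie in $\M$. Only step 2(a) uses data. It is one round of at most $2M$ estimates, because $\dim E\le M$. Every linear minimization in either algorithm is a linear program with $\dim E+O(1)$ constraints besides nonnegativity. The test in step 3 makes it safe to keep running after the noise floor is reached, so the noise level need not be known.

\section{Theoretical Analysis}

We first state the condition on the estimates and define the local atomic dimension. The stability theorem and its converse follow, and then the application to regression. All proofs are in the appendix.

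\subsection{Robust Direction Estimation Condition}

\begin{definition}[$(\theta,\psi)$-Robust Direction Estimation Condition (RDEC)]
The estimates satisfy $(\theta,\psi)$-RDEC if, for every queried pair $(\beta,u)$,
\[
|\hat g(\beta,u)-\ip{\nabla F(\beta)}u|\le(\theta\|\beta-\beta^*\|+\psi)\|u\| .
\]
\end{definition}

Fix an atom $a_0$. Under RDEC, selecting atoms by the scores $\hat g(\beta,a-a_0)$ gives $(D\theta,D\psi)$-RASC. This is in essence how \cite{ZLC} verifies RASC. So RDEC comes from the same estimators under the same moment assumptions, but it retains more information. The next result shows that this information is needed.

\begin{proposition}[Limits of RASC]\label{prop:rasc}
Let $F(\beta)=\frac\alpha2\|\beta-\beta^*\|^2$ and let $\psi'>0$ be small enough. In each case below there are two values of $\beta^*$ and one atom selection rule that satisfies $(0,\psi')$-RASC for both.
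\begin{enumerate}[label=\textbf{\Alph*.},leftmargin=*]
\item On the simplex, for even $s<d$, both values have $\card(\beta^*)=s$, and they are $\sqrt s\,\psi'/\alpha$ apart.
\item On $\M_\uparrow=\{0\le\beta_{(1)}\le\dots\le\beta_{(d)}\le1\}$, where $D=\sqrt d$, both values have at most three constant pieces, and they are $2\psi'/\alpha$ apart.
\end{enumerate}
\end{proposition}

A method that sees only the selected atoms errs by at least half this distance on one of the two instances. Part A with $s\ge4$ therefore contradicts the floor $\psi'/(\sqrt2\alpha_u)$ stated in the main theorem of \cite{ZLC}. Any valid floor there is at least of order $\sqrt{\card(\beta^*)}\,\psi'/\alpha_l$. Part B with $\psi'=D\psi$ forces error $\sqrt d\,\psi/\alpha$. On those instances Robust-LCG attains $O(\sqrt{\log d}\,\psi/\alpha)$.

\subsection{Local Atomic Dimension}

\begin{definition}[Local atomic dimension]
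For $x\in\M$, $r>0$ and a linear subspace $E$, let
\[
\Gamma(x,r,E)=\max\Big\{\sum_a\lambda_a\dist(v_a,E):\lambda\in\Delta,\ \|z(\lambda)\|\le r\Big\}.
\]
Define
\[
k(x,r)=\min_E\max\big\{1,\ \dim E,\ \Gamma(x,r,E)^2/r^2\big\},\qquad k(x)=\sup_{r>0}k(x,r).
\]
\end{definition}
The minimum exists because $\Gamma$ is continuous on each Grassmannian.

\begin{proposition}[Size of the local atomic dimension]\label{prop:dim}
Let $x\in\M$.
\begin{enumerate}[label=\textbf{\Alph*.},leftmargin=*]
\item For $t\ge1$ we have $k(x,r)\le k(x,r/t)\le t^2k(x,r)$. If $x'\in\M\cap\Ball(x,r)$, then $k(x,r)\le9k(x',r)$. Also $k(x,r)\le\min\{d,\max\{1,D^2/r^2\}\}$.
\item For every atom set, $k(x)\le C\sd(x)$.
\item If $\A=\{\pm\varrho e_i\}$, $\|x\|_1=\varrho$ and $x$ is $s$-sparse, then $k(x)\le s$.
\item On a $0/1$ polytope in standard form, $k(x)\le C\card(x)D^2\min\{D^2,\log M\}$.
\end{enumerate}
\end{proposition}

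Part B is the main geometric result. Its proof turns a failed trial of Algorithm~\ref{alg:sub} into a box of dimension of order $k(x,r)$ that lies in $\M$ and is centered near $x$. The same box gives our lower bounds.

\subsection{Stability Guarantee for Robust-LCG}

\begin{theorem}[Stability on every polytope]\label{thm:main}
Let $\A$ be any finite atom set. Suppose Assumption~\ref{ass} and $(\theta,\psi)$-RDEC hold. Let $r_*>0$ be any radius such that $k=k(\beta^*,r_*)$ satisfies
\begin{equation}\label{eq:cond}
\Big(\theta+\frac\psi{r_*}\Big)\sqrt k\le c_*\alpha_l,\qquad c_*=10^{-5}.
\end{equation}
Then the iterates of Robust-LCG satisfy
\[
\|x_j-\beta^*\|\le\max\{2^{-j}r_0,\ 5r_*\}\qquad\text{for all }j\ge0 .
\]
Each epoch uses at most $200\kappa$ rounds. An epoch with $r_j\ge r_*$ solves $O(\kappa k+k\log(2+kD/r_j))$ linear programs, each with $O(k)$ constraints besides nonnegativity.

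In particular, if $\theta\le c_*\alpha_l/(2\sqrt{k(\beta^*)})$, then after $t$ rounds
\begin{equation}\label{eq:simple}
\|x_{\lfloor t/T\rfloor}-\beta^*\|\le2^{1-t/(200\kappa)}r_0+C\,\frac{\psi\sqrt{k(\beta^*)}}{\alpha_l}.
\end{equation}
\end{theorem}

By Proposition~\ref{prop:dim}-B, on every polytope the condition $\theta\le c\alpha_l/\sqrt{\sd(\beta^*)}$ gives the floor $C\psi\sqrt{\sd(\beta^*)}/\alpha_l$. On the polytopes of \cite{ZLC}, part D recovers the threshold \eqref{eq:old} within a factor $C\min\{D,\sqrt{\log M}\}$, and Section~\ref{sec:examples} shows that our threshold can be much better. The rounds needed to halve the error drop from order $\kappa\card(\beta^*)D^2$ to order $\kappa$.

Condition \eqref{eq:cond} is nearly necessary at every point and every scale.

\begin{theorem}[Local optimality]\label{thm:lower}
There are absolute constants $c_0,C>0$ with the following property. Let $\A$ be any finite atom set, $x\in\M$, $0<r\le D$, $\alpha>0$ and $Q\ge1$. Suppose
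\begin{equation}\label{eq:conv}
\Big(\theta+\frac\psi r\Big)\sqrt{k(x,r)}\ge C\alpha\sqrt{\log(2Q)} .
\end{equation}
Consider any adaptive randomized method that accesses $F$ through at most $Q$ estimates $\hat g(\beta,u)$. There are $\beta^*\in\M\cap\Ball(x,r)$ and estimates satisfying $(\theta,\psi)$-RDEC for $F=\frac\alpha2\|\cdot-\beta^*\|^2$ such that its error exceeds $c_0r$ with probability at least $1/2$.
\end{theorem}

Conversely, suppose the left side of \eqref{eq:conv} is at most $c_*\alpha/3$. By Proposition~\ref{prop:dim}-A, Robust-LCG then reaches error $5r$ for every $\beta^*\in\M\cap\Ball(x,r)$, using $O(M\log(2+D/r))$ estimates.

\subsection{Sample Complexity for Linear Regression}

\begin{model}[Linear regression]\label{model}
Let $Y=\ip X{\beta^*}+\xi$ with $\beta^*\in\M$, $\E[\xi\mid X]=0$ and $\E[\xi^2\mid X]\le\sigma^2$. Assume $\alpha_lI\preceq\E XX^\top\preceq\alpha_uI$ and $\E\ip Xu^4\le C_4(\E\ip Xu^2)^2$ for all $u$. The loss is $f_\beta=\frac12(Y-\ip X\beta)^2$.
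\end{model}

\begin{corollary}[Regression over any atom set]\label{cor:reg}
Under Model~\ref{model}, run $J\ge1$ epochs with $r_0=\sqrt\kappa D$ and $\epsilon$-corrupted batches of size $n$. Let $\delta\in(0,1)$ and $\Lambda=\log(2MJT/\delta)$.
\begin{enumerate}[label=\textbf{\Alph*.},leftmargin=*]
\item Use the median of means and put $\zeta=\sqrt{\epsilon+\Lambda/n}$. There is $c'>0$, depending only on $C_4$, such that if
\[
\zeta\Big(\kappa+\frac{\sigma\sqrt{\alpha_u}}{\alpha_lr_*}\Big)\sqrt{k(\beta^*,r_*)}\le c',
\]
then $\|x_J-\beta^*\|\le\max\{2^{-J}r_0,5r_*\}$ with probability at least $1-\delta$.
\item Suppose also that $\ip Xu$ and $\xi$ have sub-Gaussian norms at most $C\sqrt{\alpha_u}\|u\|$ and $C\sigma$. With the trimmed mean, part A holds for $\zeta=\epsilon(\Lambda+\log n)+\sqrt{\Lambda/n}$.
\item Let $X\sim N(0,I)$ and $\xi\sim N(0,\sigma^2)$ be independent. Let $x\in\M$ and $0<r\le D$. Any estimator using at most $c_0\sigma^2k(x,r)/r^2$ clean samples has error above $c_0r$ with probability at least $2/5$, for some $\beta^*\in\M\cap\Ball(x,r)$.
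\end{enumerate}
\end{corollary}

Suppose $\alpha_l,\alpha_u,C_4$ are of constant order. Once $\zeta\sqrt{k(\beta^*)}\le c$, part A gives the floor
\[
O\Big(\sigma\sqrt{k(\beta^*)\,(\epsilon+\Lambda/n)}\Big),\qquad\text{where } k(\beta^*)\le C\sd(\beta^*).
\]
For $\epsilon=0$ and a target error $r\le\min\{\sigma,D\}$, the total sample size exceeds the lower bound in part C by a factor $O(\Lambda\log(2D/r))$. Thus, with polynomially many atoms, heavy tails and efficient computation together cost only logarithmic factors, near every point of $\M$.

\section{Illustrative Examples}\label{sec:examples}

We take $\alpha_l,\alpha_u,C_4$ of constant order.

\paragraph{Monotone signals.}
The atoms of $\M_\uparrow$ are the $d+1$ nondecreasing $0/1$ vectors. Adding slack variables makes it a $0/1$ polytope in standard form, and changes distances by at most a constant factor. Let $\beta^*$ have $s$ constant pieces, of lengths $d_1,\dots,d_s$. With $\theta\asymp\sqrt{\log d/n}$, condition \eqref{eq:old} asks for $n\gtrsim sd\log d$.

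The tangent cone lies in a product of monotone cones. The monotone cone in $\R^m$ has statistical dimension $\sum_{i\le m}1/i$ \cite{ALMT}. Hence
\[
k(\beta^*)\le C\sum_i(1+\log d_i)\le Cs\log(ed/s).
\]
So Robust-LCG needs only $n\gtrsim s\log(ed/s)\Lambda$ and $\epsilon\lesssim1/(s\log(ed/s))$. Its floor is $O(\sigma\sqrt{s\log(ed/s)(\epsilon+\Lambda/n)})$.

\paragraph{Sparse vectors.}
For an $s$-sparse $\beta^*$ on the boundary of an $\ell_1$ ball, Proposition~\ref{prop:dim}-C gives the floor $O(\sigma\sqrt{s(\epsilon+\Lambda/n)})$. In terms of the batch size, this matches the rate of \cite{MG}, whose method is specific to sparsity and needs a bound on $s$.

\paragraph{No structure.}
The bound $k(x,r)\le\max\{1,D^2/r^2\}$ gives the floor $O(\theta D+\sqrt{\psi D})$ for every $\A$ and $\beta^*$, with no restriction on $\theta$.

\appendix

\section{Appendix: Analysis of the Subspace Search}\label{app:sub}

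\begin{proof}[Proof of Proposition~\ref{prop:dim}-A]
Scaling $\lambda$ by $1/t$ gives
\begin{equation}\label{eq:scale}
\Gamma(x,r,E)\le\Gamma(x,tr,E)\le t\,\Gamma(x,r,E)\qquad(t\ge1),
\end{equation}
which is the first claim. Moving the center from $x$ to $x'$ changes each $v_a$, and each $z(\lambda)$, by at most $r$. If $E$ attains $k(x',r)$, then
\[
\Gamma(x,r,E)\le\Gamma(x',2r,E)+r\le3r\sqrt{k(x',r)} .
\]
This is the second claim. For the last, take $E=\R^d$ or $E=\{0\}$.
\end{proof}

\begin{lemma}\label{lem:trial}
Let $k=k(x,r)$. Run one trial with any real $K\ge2$, and put $\tau=r/(2\sqrt K)$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item At every visit to step 1 there are $\mu\in\R_+^\A$ and $\bar\lambda\in\Delta$ with
\[
W=\sum_a\mu_av_av_a^\top,\qquad\bar z=z(\bar\lambda),\qquad\|\bar z\|\le2r,\qquad\tau\mu_a\|Bv_a\|\le\bar\lambda_a,
\]
where $B=(I+W)^{-1/2}$.
\item At every visit to step 1, $\ed(W)\le k+4\sqrt{kK}$.
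\item The trial ends after $O(K\log(2+KD/r))$ linear programs.
\item If it succeeds, then $\dim E\le K/4$ and $\Gamma(x,r,E)\le\sqrt2R$. Moreover, $\cost(\lambda)\le2R$ for all $\lambda\in\Delta$ with $\|z(\lambda)\|\le r$.
\end{enumerate}
Consequently Algorithm~\ref{alg:sub} returns $K\le2200\,k$.
\end{lemma}

\begin{proof}
The definition of $E$ gives
\begin{equation}\label{eq:E}
\dim E\le2\ed(W),\qquad\dist(v,E)\le\sqrt2\|Bv\|\quad\text{for all }v .
\end{equation}

(i) Start with $\mu=\bar\lambda=0$. At an update, set
\[
\mu_a^+=(1-\gamma)^2\mu_a+\frac{\lambda_a}{R\|Bv_a\|},\qquad\bar\lambda^+=(1-\gamma)\bar\lambda+\gamma\lambda .
\]
Since $I+W^+\succeq(1-\gamma)^2(I+W)$, we have $\|B^+v\|\le\|Bv\|/(1-\gamma)$. Using $\tau/R=\gamma/2$ and $\gamma\le1/2$,
\[
\tau\mu_a^+\|B^+v_a\|\le(1-\gamma)\bar\lambda_a+\frac{\gamma\lambda_a}{2(1-\gamma)}\le\bar\lambda_a^+ .
\]
The scaled $\lambda$ remains feasible in step 3. So the component of $z(\lambda)$ in $E$ has norm at most $R$. By \eqref{eq:E}, its component in $E^\perp$ has norm at most $\sqrt2R$. Hence
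\[
\|\bar z^+\|^2\le(1-\gamma)^2\|\bar z\|^2+2\gamma(1-\gamma)r\|\bar z\|+3\gamma^2R^2\le(1-\gamma)\|\bar z\|^2+4\gamma r^2 .
\]
The last step uses $2r\|\bar z\|\le r^2+\|\bar z\|^2$ and $\gamma R^2=r^2$. Thus $\|\bar z\|\le2r$ is preserved.

(ii) Let $E_0$ attain $k(x,r)$. We have $\ed(W)=\tr(BWB)$ and $BWB\preceq I$. Splitting the trace over $BE_0$ and its orthogonal complement gives
\[
\ed(W)\le\dim E_0+\sum_a\mu_a\dist(Bv_a,BE_0)^2 .
\]
Since $\|B\|\le1$, each distance here is at most both $\|Bv_a\|$ and $\dist(v_a,E_0)$. By (i) and \eqref{eq:scale}, the sum is at most
\[
\tau^{-1}\sum_a\bar\lambda_a\dist(v_a,E_0)\le\tau^{-1}\Gamma(x,2r,E_0)\le4\sqrt{kK}.
\]

(iii) Write an update as $I+W^+=G+S$, where $G=I+(1-\gamma)^2W$. Step 4 ensures $\tr(BSB)=1$. As $G^{-1}\succeq B^2$,
\[
\det(G+S)\ge\big(1+\tr(G^{-1}S)\big)\det G\ge2\det G .
\]
An update occurs only when $\ed(W)\le K/8$. In that case
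\[
\log\det(I+W)-\log\det G=\int_{(1-\gamma)^2}^1\ed(tW)\frac{dt}t\le4\gamma\,\ed(W)\le\frac12 .
\]
So each update raises $\log\det(I+W)$ by at least $\log2-\frac12>\frac16$.

Let $\omega=1+\|W\|$ and $b=D\sqrt K/r$. From $\|Bv\|\ge\|v\|/\sqrt\omega$ we get $\|S\|\le D\sqrt\omega/R=\gamma b\sqrt\omega$. Hence $\omega^+\le(1-\gamma)\omega+\gamma(1+b\sqrt\omega)$, and by induction $\omega\le(1+b)^2$. Apply $\log(1+w)\le\frac w{1+w}(1+\log(1+w))$ to each eigenvalue $w$ of $W$. Whenever step 1 is passed, this gives
\[
\log\det(I+W)\le\frac K8\big(1+2\log(1+b)\big).
\]
The bound on the number of steps follows.

(iv) By \eqref{eq:E}, $\dim E\le K/4$. If $\|z(\lambda)\|\le r$, then $\|U^\top z(\lambda)\|_1\le R/2$, and $\lambda$ is feasible in step 3. So $\sum_a\lambda_a\dist(v_a,E)\le\sqrt2R$ by \eqref{eq:E}, and $\cost(\lambda)\le(\frac12+\sqrt2)R\le2R$.

Finally, $K\ge1100k$ implies $k+4\sqrt{kK}<K/8$. By (ii) and (iii), such a trial succeeds.
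\end{proof}

\section{Appendix: Stability for Robust-LCG}

\begin{lemma}[One epoch]\label{lem:epoch}
Suppose an epoch has $F(x)-F(\beta^*)\le\alpha_lr^2/2$ and $\sqrt K(\theta+\psi/r)\le\alpha_l/300$. Then $F(\beta_T)-F(\beta^*)\le\alpha_lr^2/8$, and step 3 accepts $\beta_T$.
\end{lemma}

\begin{proof}
Put $R=r\sqrt K$, $G_t=\nabla F(\beta_t)$, $p_t=x+z(\lambda^t)$ and $\varepsilon_t=\theta\|\beta_t-\beta^*\|+\psi$. Quadratic growth gives $\|x-\beta^*\|\le r$. So by Lemma~\ref{lem:trial}(iv), $\beta^*=x+z(\lambda^*)$ for some $\lambda^*\in\Lc$.

For any $\lambda$ we have the decomposition
\[
z(\lambda)=\sum_i\ip{u_i}{z(\lambda)}u_i+\sum_a\lambda_a(v_a-P_Ev_a).
\]
Together with \eqref{eq:score} and RDEC, it shows that for $\lambda\in\Lc$
\[
\|z(\lambda)\|\le\cost(\lambda)\le2R,\qquad
\Big|\sum_a\lambda_as_a(\beta_t)-\ip{G_t}{z(\lambda)}\Big|\le\varepsilon_t\cost(\lambda)\le2R\varepsilon_t .
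\]
By \eqref{eq:fw}, $\lambda^t$ is optimal in step 2(b) within $32\rho R^2/(64K)=\rho r^2/2$. Comparing it with $\lambda^*$ gives
\begin{equation}\label{eq:oracle}
\ip{G_t}{p_t-\beta^*}+\frac\rho2\|p_t-x\|^2\le\rho r^2+4R\varepsilon_t .
\end{equation}

Let $h_t=F(\beta_t)-F(\beta^*)$ and $H_t=h_t+\frac\rho2\|\beta_t-x\|^2$. Smoothness and convexity give the first line below, and the second is an identity:
\begin{align*}
h_{t+1}&\le(1-\eta)h_t+\eta\ip{G_t}{p_t-\beta^*}+\tfrac12\alpha_u\eta^2\|p_t-\beta_t\|^2,\\
\|\beta_{t+1}-x\|^2&=(1-\eta)\|\beta_t-x\|^2+\eta\|p_t-x\|^2-\eta(1-\eta)\|p_t-\beta_t\|^2 .
\end{align*}
Since $\alpha_u\eta=\rho(1-\eta)$, the last terms cancel in $H_{t+1}$. By \eqref{eq:oracle},
\[
H_{t+1}\le(1-\eta)H_t+\eta(\rho r^2+4R\varepsilon_t).
\]
Quadratic growth gives $4R\theta\|\beta_t-\beta^*\|\le4R\theta\sqrt{2H_t/\alpha_l}\le H_t/2+16R^2\theta^2/\alpha_l$. Therefore
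\[
H_{t+1}\le\Big(1-\frac\eta2\Big)H_t+\frac\eta2\Big(2\rho r^2+8R\psi+\frac{32R^2\theta^2}{\alpha_l}\Big).
\]
The last bracket is at most $(\frac1{16}+\frac8{300}+\frac{32}{300^2})\alpha_lr^2\le\frac3{32}\alpha_lr^2$. Also $H_0\le\alpha_lr^2/2$ and $(1-\eta/2)^T\le e^{-3}<1/16$. Hence $h_T\le H_T\le\alpha_lr^2/8$. It follows that $\|\beta_T-\beta^*\|\le r/2$ and $\|\beta_T-x\|\le3r/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $j_*$ be the first index with $r_{j_*}<r_*$. We show by induction that
\[
F(x_j)-F(\beta^*)\le\alpha_lr_j^2/2\qquad\text{for }j\le j_* .
\]
This holds for $j=0$. If it holds for some $j<j_*$, then $\|x_j-\beta^*\|\le r_j$. Lemma~\ref{lem:trial} and Proposition~\ref{prop:dim}-A give
\[
K\le2200\,k(x_j,r_j)\le19800\,k(\beta^*,r_j)\le19800\,k .
\]
By \eqref{eq:cond}, $\sqrt K(\theta+\psi/r_j)\le141c_*\alpha_l\le\alpha_l/300$. Lemma~\ref{lem:epoch} completes the induction.

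Thus $\|x_j-\beta^*\|\le r_j$ for $j\le j_*$. For $j>j_*$, the test in step 3 gives
\[
\|x_j-\beta^*\|\le r_{j_*}+\sum_{i\ge j_*}2r_i=5r_{j_*}<5r_* .
\]
Step 2 solves $64KT$ linear programs. The count for step 1 follows by summing Lemma~\ref{lem:trial}(iii) over the doubling values of $K$. All these programs have $\dim E\le K/4$.

For \eqref{eq:simple}, take $r_*=2\psi\sqrt{k(\beta^*)}/(c_*\alpha_l)$. If $\psi=0$, let $r_*\to0$.
\end{proof}

\section{Appendix: Local Atomic Dimension and Inscribed Boxes}

An \emph{$\ell$-dimensional box of half-width $h$} is a set $\{w\in V:|\ip{f_i}w|\le h,\ i=1,\dots,\ell\}$. Here $V$ is a linear subspace with a basis of unit vectors $f_1,\dots,f_\ell$, not necessarily orthogonal.

\begin{lemma}[Inscribed box]\label{lem:box}
There is an absolute $c_1\in(0,1/4]$ with the following property. Let $x\in\M$, $0<r\le D$ and $k=k(x,r)$. Then $\M\supseteq\bar\beta+\Pi$, where $\|\bar\beta-x\|\le r/2$ and $\Pi$ is a box of half-width $c_1r/\sqrt k$ and dimension $\ell\in[c_1k,k]$.
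\end{lemma}

\begin{proof}
Some atom is at distance at least $D/2$ from $x$. So $\M$ contains a segment of length $r/2$ starting at $x$. This settles the case $k<6$, with $\ell=1$. Assume $k\ge6$.

\emph{Step 1: a distribution on the atoms.}
Run a trial with $K=k/3$. Success would give $k\le2K$ by Lemma~\ref{lem:trial}(iv), so the trial fails. Take $W,B,\mu,\bar\lambda,\tau$ from Lemma~\ref{lem:trial} at the moment of failure, and define $E$ from this $W$ as in step 2 of the trial. Let $N=\ed(W)$. The failure test and Lemma~\ref{lem:trial}(ii) give
\[
\tfrac14\le k/24<N\le4k,\qquad\text{and hence}\qquad\tau\sqrt N\le2r .
\]
Draw an atom $a$ with probability $\mu_a\|Bv_a\|^2/N$. These numbers sum to $\tr(BWB)/N=1$. Put $w=v_a/\|Bv_a\|$ and $w'=w-P_Ew$. Then $\E ww^\top=W/N$, so
\begin{equation}\label{eq:iso}
\|Bw\|=1,\qquad\E(Bw)(Bw)^\top\preceq I/N,\qquad\|w'\|\le\sqrt2,\qquad\E w'w'^\top\preceq I/N .
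\end{equation}
Let $\nu_a=\tau\mu_a\|Bv_a\|\le\bar\lambda_a$. For any numbers $(\chi_a)$,
\begin{equation}\label{eq:nu}
\tau N\,\E[\chi_aw]=\sum_a\chi_a\nu_av_a,\qquad\tau N\,\E\|Bv_a\|^{-1}=\sum_a\nu_a\le1 .
\end{equation}

\emph{Step 2: a good sample.}
Let $q=\lceil N/100\rceil$ and $m=bq$, where $b$ is a large absolute integer. Then $bN/100\le m\le5bN$. Draw $m$ independent copies $(a_j,w_j,w_j')$, and split them into $b$ blocks of size $q$. Call $j$ \emph{flat} if $w_j$ is at distance less than $1/2$ from the span of the other vectors in its block. We claim that the following hold together with positive probability.
\begin{enumerate}[label=(\alph*),nosep]
\item At most $m/4$ indices are flat.
\item $\frac{\tau N}m\sum_j\|Bv_{a_j}\|^{-1}\le10$.
\item $\frac1m\#\{j:\ip y{P_Ew_j}>t\}\le\Pp(\ip y{P_Ew}>t)+\frac1{32}$ for all $y$ and $t$.
\item $\frac1m\sum_j|\ip y{w'_j}|\le20\|y\|/\sqrt N$ for all $y$.
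\end{enumerate}

For (a), condition on the span $V'$ of the other vectors in the block. It has dimension less than $N/100$. If $j$ is flat, then $\dist(Bw_j,BV')<1/2$, so $\|P_{BV'}Bw_j\|^2>3/4$. By \eqref{eq:iso} this squared norm has mean at most $1/100$. So $j$ is flat with probability at most $1/75$, and (a) fails with probability at most $4/75$.

By \eqref{eq:nu} and Markov's inequality, (b) fails with probability at most $1/10$.

Halfspaces of $E$ have VC dimension at most $2N+1\le6N$. For large $b$, fact (T1) of Appendix~\ref{app:tools} and Markov's inequality show that (c) fails with probability at most $1/10$.

For (d), fact (T2) and \eqref{eq:iso} bound the expected supremum over $\|y\|\le1$ by $N^{-1/2}+4\sqrt{2/m}$. This is at most $2N^{-1/2}$ for large $b$, so (d) fails with probability at most $1/10$.

The four failure probabilities sum to less than $1$. Fix a sample satisfying (a)--(d).

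\emph{Step 3: most of the sample can be recentered.}
The sample average may be very long. We show that, after removing a little weight, other atoms can cancel it. Define the compact convex set
\[
\mathcal Z=\{\E[\chi_aw]:\chi\in[-1,1]^\A\}+\Ball(0,N^{-1/2}).
\]
Its support function is $h(y)=\E|\ip yw|+\|y\|/\sqrt N$.

Fix $y\ne0$. By \eqref{eq:iso}, $\E|\ip y{P_Ew}|\le\E|\ip yw|+\E|\ip y{w'}|\le h(y)$. By Markov's inequality and (c), at most $m/16$ indices have $\ip y{P_Ew_j}>32h(y)$. By (d), at most $m/16$ indices have $\ip y{w'_j}>320h(y)$. So, with $C_1=352$, at least $7m/8$ indices have $\ip y{w_j}\le C_1h(y)$.

Now consider the compact convex set
\[
\mathcal T=\Big\{\frac1m\sum_jt_jw_j:t\in[0,1]^m,\ \sum_jt_j\ge\frac{7m}8\Big\}.
\]
Taking $t$ to be the indicator of those indices shows that $\min_{p\in\mathcal T}\ip yp\le C_1h(y)$ for every $y$. So no hyperplane strictly separates $\mathcal T$ from $C_1\mathcal Z$, and the two sets meet. By \eqref{eq:nu}, there are an admissible $t$, some $\chi\in[-1,1]^\A$ and a vector $u$ with
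\begin{equation}\label{eq:center}
\frac{\tau N}m\sum_jt_jw_j=C_1\sum_a\chi_a\nu_av_a+u,\qquad\|u\|\le C_1\tau\sqrt N\le2C_1r .
\end{equation}

\emph{Step 4: the box.}
At most $m/4$ indices have $t_j<1/2$. By (a), some block therefore contains a set $\mathcal J$ of $\ell\ge q/2$ indices that are not flat and have $t_j\ge1/2$. Note that $k/4800\le\ell\le q\le k$. For $s\in[-\frac12,\frac12]^{\mathcal J}$, extended by zero, put
\[
p(s)=\frac{\tau N}m\sum_j(t_j+s_j)w_j+C_1\sum_a(\bar\lambda_a-\chi_a\nu_a)v_a .
\]
This is a nonnegative combination of the $v_a$. By (b), its total weight is at most $15+2C_1\le8C_1$. Hence $x+p(s)/(8C_1)\in\M$.

By \eqref{eq:center}, $p(0)=u+C_1z(\bar\lambda)$, which has norm at most $4C_1r$. So $\bar\beta=x+p(0)/(8C_1)$ is within $r/2$ of $x$. As $s$ varies, the points $x+p(s)/(8C_1)$ form a parallelepiped centered at $\bar\beta$.

Each $w_j$ with $j\in\mathcal J$ is at distance at least $1/2$ from the span of the others. So the parallelepiped has dimension $\ell$. Within its affine hull, each facet hyperplane is at distance at least
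\[
\frac12\cdot\frac{\tau N}{8C_1m}\cdot\frac12\ge\frac\tau{160C_1b}
\]
from $\bar\beta$. Since $\tau=\sqrt3\,r/(2\sqrt k)$, the lemma follows.
\end{proof}

\begin{lemma}[A spread distribution]\label{lem:spread}
In the setting of Lemma~\ref{lem:box}, there is a random point $\tilde\beta\in\M\cap\Ball(x,r)$ with the following properties, for an absolute $c_0\in(0,1)$.
\begin{enumerate}[label=(\roman*),nosep]
\item $\Pp(|\ip u{\tilde\beta-\bar\beta}|>t)\le2e^{-kt^2/(2r^2)}$ for every unit vector $u$ and $t>0$.
\item $\Pp(\|\tilde\beta-p\|\le c_0r)\le8^{-\max\{1,c_0k\}}$ for every $p\in\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h=c_1r/\sqrt k$. Let $g$ be a centered Gaussian vector on the span of $\Pi$, with covariance $h^2I$. Put $\mathcal C=\Pi\cap\Ball(0,r/2)$. Since $h^2\ell\le r^2/16$, we have $\Pp(\|g\|\le r/2)\ge3/4$. Each of the $\ell$ slabs defining $\Pi$ has probability at least $0.68$. Applying (T3) repeatedly gives
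\[
\Pp(g\in\mathcal C)\ge\tfrac34(0.68)^\ell\ge2^{-\ell}.
\]
Let $\tilde\beta-\bar\beta$ have the law of $g$ conditioned on $\mathcal C$. By (T3), conditioning does not decrease the probability of $\{|\ip ug|\le t\}$. This proves (i).

The conditional density is at most $2^\ell(2\pi h^2)^{-\ell/2}$. An $\ell$-dimensional ball of radius $t$ has volume at most $(2\pi et^2/\ell)^{\ell/2}$. So any ball of radius $c_0r$ has probability at most $\big(2\sqrt e\,c_0r/(h\sqrt\ell)\big)^\ell$. Since $h\sqrt\ell\ge c_1^{3/2}r$ and $\ell\ge\max\{1,c_1k\}$, a small $c_0$ gives (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dim}-B, C and D]
\textbf{B.} By part A it suffices to treat $r\le D$. By Lemma~\ref{lem:spread}(ii), covering $\M\cap\Ball(x,r)$ takes at least $8^{c_0k(x,r)}$ balls of radius $c_0r$. By (T4),
\[
cr\sqrt{k(x,r)}\le\E\sup_{\beta\in\M\cap\Ball(x,r)}\ip g{\beta-x}\le r\sqrt{\sd(x)} .
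\]

\textbf{C.} Let $E$ be the coordinate subspace of the support of $x$. Every atom satisfies $\dist(v_a,E)\le-\ip{\operatorname{sign}(x)}{v_a}$. Summing with weights $\lambda$ gives $\Gamma(x,r,E)\le\sqrt s\,r$.

\textbf{D.} Let $s=\card(x)$ and write $x=\sum_{i\le s}\pi_ia_i$. We first recall the mass transfer argument of \cite{GM,Garber}, which shows that
\begin{equation}\label{eq:mass}
y-x\in\sqrt s\,\|y-x\|\,(\M-\M)\qquad\text{for all }y\in\M .
\end{equation}
Choose $t_i\in[0,\pi_i]$ with the smallest sum $t$ such that $p=y-x+\sum_it_ia_i\ge0$. Then $Ap=tb$, so $p\in t\M$ and $y-x\in t(\M-\M)$. By minimality, each $a_i$ with $t_i>0$ equals $1$ at some coordinate where $p$ vanishes. On the zero set of $p$ we have $x-y=\sum_it_ia_i$. Hence $\|x-y\|^2\ge\sum_it_i^2\ge t^2/s$, which proves \eqref{eq:mass}.

By \eqref{eq:mass}, $\sd(x)\le s\,\E\max_{a,a'}\ip g{a-a'}^2\le CsD^2\log M$. Part B gives the logarithmic bound.

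For the other bound, let $E$ be spanned by the coordinates where $x$ is fractional. Each $a_i$ differs from $a_1$ in at most $D^2$ coordinates, so $\dim E\le sD^2$. In any other coordinate, the vectors $v_a$ are all nonnegative or all nonpositive. So $\sum_a\lambda_a\dist(v_a,E)\le\|z(\lambda)\|_1$. The $\ell_1$ diameter of $\M$ is $D^2$, so \eqref{eq:mass} gives $\Gamma(x,r,E)\le\sqrt sD^2r$. Thus $k(x)\le sD^4$.
\end{proof}

\section{Appendix: Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k=k(x,r)$, and draw $\beta^*=\tilde\beta$ from Lemma~\ref{lem:spread}. By averaging, it suffices to treat deterministic methods. We may assume that queried directions have unit length.

If $\theta\ge\alpha$, the answer $0$ always satisfies RDEC. The output is then independent of $\beta^*$, and Lemma~\ref{lem:spread}(ii) finishes the proof.

Let $\theta<\alpha$. Call $\alpha\ip{\beta-\bar\beta}u$ the default answer to $(\beta,u)$. Its error is $\alpha|\ip{\beta^*-\bar\beta}u|$. The adversary gives the default answer when RDEC allows it, and the exact answer otherwise. Let $(\beta_i,u_i)_{i\le Q}$ be the queries and $\hat\beta$ the output when all answers are default. These do not depend on $\beta^*$.

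We claim that, with probability at least $7/8$,
\[
\theta\|\beta_i-\beta^*\|+\psi\ge c_0(\theta r+\psi)/2\qquad\text{for all }i .
\]
This is immediate if $\psi\ge\theta r$. Otherwise $\theta+\psi/r<2\alpha$, and \eqref{eq:conv} gives $k\ge C^2\log(2Q)/4$. For large $C$ we then have $Q8^{-c_0k}\le1/8$. By Lemma~\ref{lem:spread}(ii), all $\|\beta_i-\beta^*\|$ exceed $c_0r$ with probability at least $7/8$. This proves the claim.

By Lemma~\ref{lem:spread}(i) and \eqref{eq:conv}, some default answer has error above $c_0(\theta r+\psi)/2$ with probability at most $(2Q)^{1-c_0^2C^2/8}$. This is at most $1/8$ for large $C$. Finally, $\|\hat\beta-\beta^*\|\le c_0r$ has probability at most $1/8$. So with probability at least $5/8$, all answers are default and the error exceeds $c_0r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rasc}]
Suppose $\beta_+,\beta_-\in\M$ satisfy $\alpha\ip{\beta_+-\beta_-}{a-a'}\le2\psi'$ for all atoms $a,a'$. At any iterate, let $G_\pm$ be the gradients for $\beta^*=\beta_\pm$. Let $w_\pm$ be the corresponding exact pairwise directions. They minimize $\ip{G_\pm}\cdot$ over the same set of differences of atoms. Hence
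\[
0\le\ip{G_-}{w_+-w_-}\le\ip{G_--G_+}{w_+-w_-}\le4\psi' .
\]
So selecting $w_+$ satisfies $(0,\psi')$-RASC in both instances.

For A, let $\beta_\pm$ equal $\frac1s\pm\frac{\psi'}{2\alpha}$ on the first $s/2$ coordinates, $\frac1s\mp\frac{\psi'}{2\alpha}$ on the next $s/2$, and $0$ elsewhere. From the starting vertex $e_d$, the two instances also have the same initial gap, so the step sizes of \cite{ZLC} coincide.

For B, take $\beta_\pm=(0,\dots,0,\frac12\pm\frac{\psi'}\alpha,1,\dots,1)$.
\end{proof}

\section{Appendix: Proofs for Linear Regression}\label{app:reg}

\begin{proof}[Proof of Lemma~\ref{lem:1d}]
\textbf{A.} Let $b\le n$ be the number of blocks, each of size $\lfloor n/b\rfloor\ge n/(2b)$. By Chebyshev's inequality, a clean block mean has error above $4\nu\sqrt{b/n}$ with probability at most $1/8$. By Hoeffding's inequality, at most $b/4$ blocks do so, except with probability $e^{-b/32}\le\delta$. The adversary changes at most $b/32$ blocks. So the median has error at most $4\nu\sqrt{b/n}$.

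\textbf{B.} Center the variable. With probability $1-\delta$, all clean values are at most $C\nu\log(n/\delta)$ in absolute value and, by Bernstein's inequality, their average is at most $C\nu\sqrt{\log(1/\delta)/n}$ in absolute value. All values kept after trimming lie in the range of the clean values. Their sum differs from the clean sum in at most $4\epsilon n$ terms, and at least $n/2$ values are kept.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
Here $F(\beta)-F(\beta^*)=\frac12\E\ip X{\beta-\beta^*}^2$. So Assumption~\ref{ass} holds, and $r_0=\sqrt\kappa D$ is valid.

\textbf{A and B.} The sample derivative along $u$ is $\ip Xu(\ip X{\beta-\beta^*}-\xi)$. Its mean is $\ip{\nabla F(\beta)}u$, and its $L_2$ norm is at most
\[
\big(\sqrt{C_4}\,\alpha_u\|\beta-\beta^*\|+\sigma\sqrt{\alpha_u}\big)\|u\| .
\]
In case B it is a product of sub-Gaussian variables, so its sub-exponential norm obeys the same bound up to a constant.

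The point and the directions of a round are fixed before its batch is drawn. Apply Lemma~\ref{lem:1d} conditionally on the past, at level $\delta/(2MJT)$, and take a union bound over the at most $2MJT$ estimates. With probability $1-\delta$, RDEC holds with $\theta=C\sqrt{C_4}\,\alpha_u\zeta$ and $\psi=C\sigma\sqrt{\alpha_u}\,\zeta$. For small $c'$, the hypothesis implies both the condition of Lemma~\ref{lem:1d} and \eqref{eq:cond}. Theorem~\ref{thm:main} applies.

\textbf{C.} Draw $\beta^*$ from Lemma~\ref{lem:spread}, and put $\ell_0=\max\{1,c_0k(x,r)\}$. The law of one sample under $\beta^*$ has Kullback--Leibler divergence at most $r^2/(2\sigma^2)$ from its law under $x$. So the mutual information between $\beta^*$ and the data is at most $\ell_0/2$. By (T5), the error is at most $c_0r$ with probability at most $(\ell_0/2+\log2)/(\ell_0\log8)<3/5$.
\end{proof}

\section{Appendix: Standard Inequalities}\label{app:tools}

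\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item \emph{VC inequality} \cite{Ver}. For a class of sets of VC dimension at most $v$, with $v\ge1$, the empirical measure $P_m$ of $m$ i.i.d.\ points from $P$ satisfies $\E\sup_S|P_m(S)-P(S)|\le C\sqrt{v/m}$.
\item \emph{Symmetrization and contraction} \cite{Ver}. For i.i.d.\ vectors $w_1,\dots,w_m$,
\[
\E\sup_{\|y\|\le1}\Big(\frac1m\sum_j|\ip y{w_j}|-\E|\ip y{w_1}|\Big)\le4\sqrt{\E\|w_1\|^2/m}.
\]
\item \emph{Khatri--\v Sid\'ak inequality} \cite{Sidak}. For a centered Gaussian vector $g$, a symmetric convex set $\mathcal C$ and a symmetric slab $S$, we have $\Pp(g\in\mathcal C\cap S)\ge\Pp(g\in\mathcal C)\Pp(g\in S)$.
\item \emph{Sudakov's inequality} \cite{Ver}. If covering $S\subset\R^d$ takes at least $N$ balls of radius $t$, then $\E\sup_{u\in S}\ip gu\ge ct\sqrt{\log N}$ for $g\sim N(0,I_d)$.
\item \emph{Fano's inequality} \cite{CGZ}. Suppose every ball of radius $t$ has prior probability at most $p<1$. Let $\mathcal I$ be the mutual information between the parameter and the data. Then any estimator has error at most $t$ with probability at most $(\mathcal I+\log2)/\log(1/p)$.
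\end{enumerate}

\end{document}
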